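# Minimax Interpolation of Smooth Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensors indexed by space or time are often both low rank and smooth. Imaizumi and Hayashi proved a uniform error bound for interpolating such tensors, and their bound grows polynomially with the side length and the Tucker rank. We determine the optimal uniform error up to constant factors, for every order $K\ge3$ and every Hölder smoothness $\alpha>1/2$. The error is governed by the smallest nonzero singular value $\lambda$ of the unfoldings, and it contains no rank, incoherence or condition-number factor. As $\lambda$ decreases, the error passes through three phases, from the univariate nonparametric rate to the $K$-variate one. A single estimator attains it for all $\lambda$, and runs in polynomial time when $\alpha>K/(2K-4)$.

## 1. Introduction

Many data tensors are samples of a function $f$ of $K$ variables on a grid. Low rank lets different fibers share information, and smoothness lets neighboring slices do so. Only smoothness allows *tensor interpolation*, the prediction of slices in which nothing was observed.

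Imaizumi & Hayashi (2017) combined the two properties in smoothed Tucker decomposition (STD). They assume that $f$ has a finite basis expansion and that the sampling operator satisfies restricted strong convexity (RSC). For side length $I$, rank $R$ and $n$ noisy entries, their Theorem 6 states

$$\|\hat f-f\|_\infty\lesssim\sqrt{R\,I^{K-1}/n}.\tag{1}$$

This bound becomes worse as the grid is refined, and it comes with no lower bound. We ask what accuracy is actually possible.

**Contributions.** Suppose that $f$ lies in the unit Hölder ball of order $\alpha$, and that the nonzero singular values of its normalized unfoldings are at least $\lambda$. Put

$$\delta=\sqrt{\frac{\log n}{n}},\qquad \mu=\lambda^{-\frac1{2\alpha+1}},\qquad \nu=\lambda^{-\frac{K-1}{2\alpha+K-1}}.$$

We prove that the minimax interpolation error has order $I^{-\alpha}+\psi(\lambda)$, where

$$\psi(\lambda)=\min\Big\{(\delta\nu)^{\frac{2\alpha}{2\alpha+1}}+\delta\mu^K,\ \ \delta^{\frac{2\alpha}{2\alpha+K}}\Big\}.\tag{2}$$

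The main consequences are as follows.

- **Sample efficiency:** For fixed $\lambda$, the bound (1) is replaced by $I^{-\alpha}+(\log n/n)^{\alpha/(2\alpha+1)}$.
- **Optimality:** The upper and lower bounds match, including logarithms, however $\lambda$ decreases with $n$.
- **Role of the rank:** Given $\lambda$, restricting every Tucker rank to at most two gains at most a factor $\sqrt{\log n}$.

**Related Works.** Without low rank, the optimal uniform rate is $\delta^{2\alpha/(2\alpha+K)}$ (Stone, 1982). For smooth functions of low Tucker rank, the closest results we know are those of Peng et al. (2024) on densities and Xu et al. (2025) on Poisson intensities. They reach the univariate rate in $L_2$ under singular value conditions. Han et al. (2021), Steidle et al. (2026) and Huang et al. (2026) combine a smooth index with discrete modes. Entrywise bounds for discrete tensors appear in Wang et al. (2023) and Ma & Xia (2024), and noiseless uniform recovery at rank one in Krieg & Rudolf (2017). To our knowledge, the rate (2) is new.

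Several ingredients are borrowed. The reconstruction identity is the multilinear Nyström formula (Bucci & Robol, 2023), and Peng et al. (2024) use related sketches for functions. The spectral initialization follows Montanari & Sun (2016) and Xia et al. (2017). The other initialization is a minimum distance estimate in the style of Yatracos (1985). Debiasing, and the division of the error into factor and core parts, appear in Ma & Xia (2024). We adapt to $\lambda$ by Lepski's method, in the form of Goldenshluger & Nemirovski (1997). A link between smoothness and incoherence was suggested by Imaizumi & Hayashi (2017).

## 2. Preliminaries

Fix $K\ge3$, $\alpha>1/2$ and a noise level $\sigma>0$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these three numbers. We assume that $n$ and $I$ exceed such a constant.

Let $\pi$ be the uniform distribution on $\{(j-\frac12)/I:1\le j\le I\}$, and let $H=L_2(\pi)$. We allow $I=\infty$, in which case $\pi$ is uniform on $[0,1]$. All integrals are taken under products of $\pi$.

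For a function, $\|\cdot\|_\pi$ is the $L_2$ norm, $\|\cdot\|_{\pi,\infty}$ is the supremum over the grid, and $\|\cdot\|_\infty$ is the supremum over the whole cube. For vectors and operators, $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability at least $1-n^{-A}$, where the constant $A$ is as large as needed.

### 2.1. Tucker Decomposition

For a mode $k$, write a point as $(t,z)$, where $t$ is its $k$-th coordinate. The unfolding of $f$ is the operator

$$(F_kv)(t)=\int f(t,z)v(z).$$

If $X^*$ is the tensor of grid values of $f$, then $F_k$ has the singular values of $I^{-K/2}X^*_{(k)}$.

Write $F_k=U_k\Sigma_kV_k^*$, where $U_k(t)$ and $V_k(z)$ are row vectors of $R_k$ orthonormal functions. Their spans satisfy $\mathcal V_k\subset\bigotimes_{l\ne k}\mathcal U_l$. The Tucker rank is $(R_1,\dots,R_K)$, and $R=\max_kR_k$.

### 2.2. Application Problems for Tensors

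We observe $y_i=f(x_i)+\epsilon_i$ for $i\le n$, with independent $N(0,\sigma^2)$ noise. All results hold under each of two designs.

- **Random sampling.** The $x_i$ are independent with law $\pi^{\otimes K}$. If $n\ll I$, most slices are unobserved.
- **Full observation.** Each grid point is observed once, so $n=I^K$.

*Recovery* is estimation in $\|\cdot\|_\pi$. *Interpolation* is estimation in $\|\cdot\|_\infty$.

## 3. Smoothed Nyström Decomposition

### 3.1. Smoothness on Tensors

The norm $\|f\|_{C^\alpha}$ is the largest of the supremum norms of the derivatives up to order $d=\lceil\alpha\rceil-1$ and the $(\alpha-d)$-Hölder constants of the derivatives of order $d$. Define

$$\mathcal F(\lambda)=\{f:\ \|f\|_{C^\alpha}\le1,\ \text{no }F_k\text{ has a singular value in }(0,\lambda)\}.$$

Thus $\mathcal F(0)$ is the whole Hölder ball, and $\psi(0)=\delta^{2\alpha/(2\alpha+K)}$.

For each resolution $m\ge1$, Section A constructs $O(m)$ functions $\phi_j$ that are orthonormal in $H$. They are piecewise polynomials of degree at most $d$ on $O(m)$ common intervals. Only $O(1)$ of them are nonzero at any point, and

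$$\|\phi_j\|_\infty\lesssim\sqrt m,\qquad \|\phi_j\|_\infty\|\phi_j\|_{L_1(\pi)}\lesssim1.\tag{3}$$

Let $P_m$ be the projection with kernel $P_m(x,t)=\sum_j\phi_j(x)\phi_j(t)$. On multivariate functions it acts in every variable. It satisfies

$$\|P_mg-g\|_{\pi,\infty}\lesssim m^{-\alpha}\|g\|_{C^\alpha},\qquad \|P_mg-g\|_\infty\lesssim(m^{-\alpha}+I^{-\alpha})\|g\|_{C^\alpha}.\tag{4}$$

### 3.2. Objective Function

Sparse sampling requires bounded test functions, which we obtain from a convex program. Let $\ell=\lceil C_0\lambda^{-1/\alpha}\rceil$, and let $\{\phi_j\}$ be the product basis at resolution $\ell$. Given a projector $\hat\Pi$ and a level $\kappa$, solve

$$\min_{Q\succeq0}\|Q-\hat\Pi\|\quad\text{subject to}\quad Q=P_\ell QP_\ell,\quad\langle\phi_j,Q\phi_j\rangle\le\kappa^2\|\phi_j\|_{L_1(\pi)}^2\ \ \forall j.\tag{5}$$

Return the eigenspace of $Q$ for eigenvalues at least $1/2$. We call this *flattening at level $\kappa$*.

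### 3.3. Algorithm

Divide the data into $L=2K+4$ independent folds. Under random sampling, split the sample evenly. Under full observation, replace $y_i$ by $y_i+g_{ir}-L^{-1}\sum_sg_{is}$ for $r\le L$, with independent $g_{ir}\sim N(0,L\sigma^2)$. These are $L$ independent observations of $f(x_i)$.

Let $\mathbb Y[g]$ be the average of $y_ig(x_i)$ over a fold, so that $\mathbb E\,\mathbb Y[g]=\int fg$. Put $\lambda_*=\delta^{(2\alpha+1)/(2\alpha+K)}$. Given $m$ and $\lambda\ge C_*\lambda_*$, perform the following steps, each on fresh folds. Here $C_0,C_1,C_*$ are large constants.

1. **Column spaces.** Estimate each $\mathcal U_k$ by one of the initializations in Section 3.4. Flatten at level $C_1\mu$, and let $\hat U_k$ be an orthonormal basis of the result.

2. **Row spaces.** Form $\mathbb Y[\hat U_k(t)^\top(\bigotimes_{l\ne k}\hat U_l)(z)]$ and regard its row space as a space of functions of $z$. Flatten at level $C_1\nu$ to obtain an orthonormal basis $\hat V_k$.

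3. **Factors.** Use two separate folds for each $k$. On the first, compute
$$\hat A(x)=\mathbb Y[P_m(x,t)\hat V_k(z)],\qquad\hat B=\mathbb Y[\hat U_k(t)^\top\hat V_k(z)].$$
Compute $\hat A',\hat B'$ likewise on the second. Set
$$S^0=\hat A\hat B^{-1},\qquad\hat S_k=S^0+(\hat A'-S^0\hat B')\hat B^{-1}.$$

4. **Core.** Compute $\hat G=\mathbb Y[\bigotimes_k\hat U_k]$. Output $\hat f_{\lambda,m}(x)=\langle\hat G,\bigotimes_k\hat S_k(x_k)\rangle$, clipped to $[-1,1]$.

If a step is undefined, output zero.

### 3.4. Practical Issues

The *spectral initialization* forms the unfolded empirical coefficient matrices $Y_1,Y_2$ at resolution $\ell$ from two folds. It keeps the eigenvectors of $\frac12(Y_1Y_2^\top+Y_2Y_1^\top)$ with eigenvalue above $\lambda^2/8$. We use it when

$$\lambda\ge n^{-2\alpha/(4\alpha+K)+\tau}\tag{6}$$

for a fixed small $\tau>0$. The algorithm then takes time polynomial in $n$, since (5) is a semidefinite program that needs only inverse-polynomial accuracy. If $\alpha>K/(2K-4)$ and $\tau$ is small enough, every $\lambda\ge\lambda_*$ satisfies (6). When (6) fails, we use the *search initialization* of Section B.3, which is not efficient.

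Neither $\lambda$ nor the rank has to be known. For dyadic $\lambda\in[C_*\lambda_*,1]$, let $\hat f_\lambda=\hat f_{\lambda,m}$ with $m=\lceil(\delta\nu)^{-2/(2\alpha+1)}\rceil$. For $\lambda=0$, let $\hat f_0(x)=\mathbb Y[\prod_kP_m(x_k,\cdot)]$ with $m=\lceil\delta^{-2/(2\alpha+K)}\rceil$.

At each $x$, intersect the intervals $\hat f_\lambda(x)\pm C(I^{-\alpha}+\psi(\lambda))$ in increasing order of $\lambda$. The *adaptive estimator* $\hat f(x)$ is the midpoint of the last nonempty intersection, clipped to $[-1,1]$.

## 4. Theoretical Analysis

The proofs are collected in the supplemental material at the end.

### 4.1. Error Bound with the Subspaces of $X^*$

Incoherence does not have to be assumed, because it follows from smoothness.

**Lemma 1.** *Let $f\in\mathcal F(\lambda)$ with $0<\lambda\le1$. Then $\|U_k\|_{\pi,\infty}\le C_1\mu$, $\|V_k\|_{\pi,\infty}\le C_1\nu$ and $R_k\lesssim\mu^2$. Every unit vector $v$ in $\mathcal U_k$ or $\mathcal V_k$ satisfies $\|v-P_mv\|_\pi\lesssim m^{-\alpha}/\lambda$.*

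The first two steps recover these subspaces up to a constant angle and preserve their incoherence.

**Lemma 2.** *Let $f\in\mathcal F(\lambda)$ with $C_*\lambda_*\le\lambda\le1$. W.h.p., for every $k$,*

$$\|\hat U_k\hat U_k^*-U_kU_k^*\|\le\tfrac13,\quad\|\hat V_k\hat V_k^*-V_kV_k^*\|\le\tfrac13,\quad\|\hat U_k\|_{\pi,\infty}\lesssim\mu,\quad\|\hat V_k\|_{\pi,\infty}\lesssim\nu.$$

*In particular, the ranks are recovered exactly.*

### 4.2. Error Bound with $f$

A constant angle is enough, because the Nyström identity is exact for any such subspaces.

**Lemma 3.** *Under the conditions of Lemma 2, let $m\le2\delta^{-2/(2\alpha+1)}$ and $\rho=\delta(\sqrt m+\mu)$. Then w.h.p.*

$$\|\hat f_{\lambda,m}-f\|_\infty\lesssim I^{-\alpha}+m^{-\alpha}+\rho\nu+\delta\mu^K.$$

*Moreover, $\mathbb E\|\hat f_{\lambda,m}-f\|_\pi^2\lesssim m^{-2\alpha}+\rho^2R+\delta^2\prod_kR_k$.*

The four terms of the first bound come from the grid, the basis truncation, the factors and the core.

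### 4.3. Applications and Comparison

#### 4.3.1. Tensor Recovery

**Theorem 4.** *Under the conditions of Lemma 2, the choice $m=\lceil(\delta^2R)^{-1/(2\alpha+1)}\rceil$ gives*

$$\mathbb E\|\hat f_{\lambda,m}-f\|_\pi^2\lesssim\Big(\frac{R\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\log n}{n}\prod_kR_k.$$

For finite $I$, the left side is the mean squared error per entry. This bound is a by-product, and it is close to that of Xu et al. (2025) for intensities.

#### 4.3.2. Tensor Interpolation

The following is our main result.

**Theorem 5.** *Let $K\ge3$ and $\alpha>1/2$. There is a constant $\lambda_0>0$ such that the following hold for all $0\le\lambda\le\lambda_0$.*

*(i) The adaptive estimator satisfies*
$$\sup_{f\in\mathcal F(\lambda)}\mathbb E\|\hat f-f\|_\infty\lesssim I^{-\alpha}+\psi(\lambda).$$
*It runs in polynomial time if $\alpha>K/(2K-4)$.*

*(ii) Every estimator $\tilde f$ satisfies*
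$$\sup_{f\in\mathcal F(\lambda)}\mathbb E\|\tilde f-f\|_\infty\gtrsim I^{-\alpha}+\psi(\lambda).$$

*(iii) On the subclass with $R\le2$, the bound in (ii) holds with $\psi(\lambda)/\sqrt{\log n}$ in place of $\psi(\lambda)$.*

For example, take $K=3$, $\alpha=2$ and $\lambda=\delta^t$. Then

$$\psi\asymp\begin{cases}\delta^{4/5-4t/15},&0\le t\le3/5\quad\text{(the factors dominate)},\\ \delta^{1-3t/5},&3/5\le t\le5/7\quad\text{(the core dominates)},\\ \delta^{4/7},&t\ge5/7\quad\text{(the trivariate rate)}.\end{cases}$$

By (iii), the middle phase occurs even for a $2\times2\times2$ core, whose contribution to the recovery error is negligible.

### 4.4. Comparison to Related Studies

| Method | Uniform error | Assumptions |
|---|---|---|
| Stone (1982) | $(\log n/n)^{\alpha/(2\alpha+K)}$ | smooth, $I=\infty$ |
| Imaizumi & Hayashi (2017) | $\sqrt{RI^{K-1}/n}$ | low rank, finite expansion, RSC |
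| Entrywise completion (see Ma & Xia, 2024) | $\sqrt{I\log I/n}$, on the grid only | bounded rank, incoherence and condition number; strong signal; $n\gg I^{K/2}$ |
| Theorem 5, fixed $\lambda$ | $I^{-\alpha}+(\log n/n)^{\alpha/(2\alpha+1)}$ | $f\in\mathcal F(\lambda)$ |
| Theorem 5, any $\lambda$ | $I^{-\alpha}+\psi(\lambda)$, optimal | $f\in\mathcal F(\lambda)$ |

*Table 1. Uniform error bounds at a fixed noise level.*

When $n\le I^K$, the right side of (1) is at least $\max\{I^{-1/2},n^{-1/(2K)}\}$. For $\alpha\ge1$, our bound is therefore polynomially smaller for every $\lambda$. Also, (1) tends to zero only if $n\gg I^{K-1}$, whereas ours does so whenever $n,I\to\infty$.

The hypotheses are not literally nested. The bound (1) allows any sampling operator with RSC, while we treat two explicit designs and assume neither RSC nor a finite expansion.

## 5. Discussion

Recovery and interpolation depend on different features of a tensor. The recovery bound counts parameters. Interpolation is limited by how sharply singular functions can concentrate, and under smoothness this is controlled by $\lambda$.

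Some questions remain open. For $1/2<\alpha\le K/(2K-4)$, we know the minimax rate but attain it only by search when $\lambda\gg\lambda_*$ and (6) fails. We do not treat $K=2$, $\alpha\le1/2$ or unknown $\alpha$. The sample splitting is designed for the proofs, and we have not studied its numerical performance.

# Supplemental Material

## A. Basic Tools and Proof of Lemma 1

**The basis.** If $m\le c_0I$ for a small constant $c_0$, divide $[0,1]$ into $m$ equal cells. On each cell, orthonormalize the polynomials of degree at most $d$ in $H$. After rescaling, their Gram matrix is a Riemann sum close to a fixed positive definite matrix. This gives (3).

If $m>c_0I$, use the $I$ cells centered at the grid points. On each cell, interpolate at $d+1$ consecutive grid points that include its center. Let the $\phi_j$ be the resulting cardinal functions multiplied by $\sqrt I$. Then (3) holds, and $P_m$ is the identity on $H$.

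In both cases $P_m$ reproduces polynomials of degree $d$. Its kernel is supported on $|x-t|\lesssim1/\min(m,I)$, and

$$|P_m(x,t)|\lesssim m,\qquad\|P_m(x,\cdot)\|_\pi\lesssim\sqrt m,\qquad\|P_m(x,\cdot)\|_{L_1(\pi)}\lesssim1.$$

Taylor's theorem gives (4) in one variable. Telescoping over the variables gives it in general.

**Proof of Lemma 1.** A unit vector $v$ in $\mathcal U_k$ or $\mathcal V_k$ is an integral of $f$ against a function of norm at most $1/\lambda$. It therefore has an extension with $\|v\|_{C^\alpha}\le1/\lambda$, and (4) gives the last claim.

If $v$ has $s$ variables, then $\|v\|_{\pi,\infty}\lesssim m^{s/2}+m^{-\alpha}/\lambda$ for every $m$. Taking $m=\lceil\lambda^{-2/(2\alpha+s)}\rceil$ gives $\|v\|_{\pi,\infty}\lesssim\lambda^{-s/(2\alpha+s)}$. The cases $s=1$ and $s=K-1$ give the first two claims, since $\|U_k(t)\|$ is the largest value at $t$ of a unit vector of $\mathcal U_k$, and likewise for $V_k$. Finally, $R_k=\|U_k\|_\pi^2\lesssim\mu^2$. ∎

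**Concentration.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $d_1\times d_2$ matrices with $\|\Xi_i\|\le b$,

$$\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(\frac{-u^2/2}{v+bu/3}\Big),$$

where $v=\max\{\|\sum\mathbb E\Xi_i\Xi_i^\top\|,\|\sum\mathbb E\Xi_i^\top\Xi_i\|\}$.

Write $Z[g]=\mathbb Y[g]-\int fg$. Clipping the noise at $\pm C\sqrt{\log n}$ preserves its mean and w.h.p. changes nothing. In both designs, the laws of the points in a fold average to $\pi^{\otimes K}$. Hence, for matrix-valued $g$ of polynomial size that is independent of the fold, w.h.p.

$$\|Z[g]\|\lesssim\delta\max\Big\{\Big\|\int gg^\top\Big\|,\Big\|\int g^\top g\Big\|\Big\}^{1/2}+\delta^2\sqrt{\log n}\,\|g\|_{\pi,\infty}.\tag{7}$$

We apply (7) at most $n^{O(K)}$ times, so all applications hold together w.h.p.

**Parameter relations.** For $C_*\lambda_*\le\lambda\le1$ and $m\le2\delta^{-2/(2\alpha+1)}$, the definitions give

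$$\nu\le\min\{\mu^{K-1},\lambda^{-1}\},\quad\delta\mu^{K-1}\le\frac{\lambda}{C_*},\quad\delta\mu^K\le\delta^{\frac{2\alpha}{2\alpha+K}},\quad\rho\lesssim\delta^{\frac{2\alpha}{2\alpha+1}}\le n^{-c}\lambda.\tag{8}$$

The last inequality uses $\frac{2\alpha}{2\alpha+1}>\frac{2\alpha+1}{2\alpha+K}$, which is equivalent to $2\alpha(K-2)>1$. In particular, $\rho\nu\lesssim n^{-c}$.

## B. Proof of Lemma 2

Let $\eta=1/(1000K)$. By Lemma 1, we can choose $C_0$ so that $P_\ell$ moves unit vectors of $\mathcal U_k$ and $\mathcal V_k$ by at most $\eta$, for every member of $\mathcal F(\lambda)$.

The *distance* between two subspaces is the norm of the difference of their projectors. It equals the largest distance from a unit vector of either space to the other space. When the dimensions are equal, it suffices to check one direction.

### B.1. Flattening

Let $\Pi$ project onto $\mathcal U_k$ or $\mathcal V_k$, and let $\kappa$ be the corresponding level. Suppose that $\|\hat\Pi-\Pi\|\le\beta$ with $\eta\le\beta<1/8$.

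The operator $P_\ell\Pi P_\ell$ is feasible in (5), because Lemma 1 gives $\|\Pi\phi_j\|_\pi\le\kappa\|\phi_j\|_{L_1(\pi)}$. It lies within $2\eta$ of $\Pi$. The minimizer therefore satisfies $\|Q-\hat\Pi\|\le3\beta$ and $\|Q-\Pi\|\le4\beta$. Its eigenvalues are within $4\beta$ of $\{0,1\}$, so the returned projector $\tilde\Pi$ satisfies $\|\tilde\Pi-\Pi\|\le8\beta$.

Since $\tilde\Pi\preceq2Q$, every unit vector $w$ in its range has $|\langle w,\phi_j\rangle|\le\sqrt2\kappa\|\phi_j\|_{L_1(\pi)}$. By (3) and bounded overlap, $\|w\|_\infty\lesssim\kappa$.

We next show that each initialization is w.h.p. within $5\eta$ of $\mathcal U_k$.

### B.2. Spectral initialization

Let $\Theta=\mathbb EY_r$, which represents $P_\ell F_kP_\ell$, and let $\Delta_r=Y_r-\Theta$. The matrix $\Gamma=\Theta\Theta^\top$ has range $P_\ell\mathcal U_k$, and its $R_k$ nonzero eigenvalues are at least $\lambda^2/2$.

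Put $\gamma=\ell^{K/2}/n$. By (6), $\gamma\lesssim n^{-2\tau}\lambda^2$. Write $\lessapprox$ for inequality up to powers of $\log n$. For a fixed projector $\Pi$ of rank $q$, (7) gives

$$\|\Delta_r\Pi\|\lessapprox\sqrt{(\ell+q)/n}+\gamma.\tag{9}$$

Thus $\|\Delta_1\|\lessapprox\sqrt{\ell^{K-1}/n}+\gamma$, and the largest column norm $\omega$ of $\Delta_1$ satisfies $\omega\lessapprox\sqrt{\ell/n}+\gamma$.

Let $\Phi(t)$ and $\Phi'(z)$ be the column vectors of basis functions. Given the first fold, $\Delta_1\Delta_2^\top=Z[g]$ with $g=\Delta_1\Phi'(z)\Phi(t)^\top$. Both second moments of $g$ have norm $\lesssim\ell\|\Delta_1\|^2$. Bounded overlap gives $\|g\|_{\pi,\infty}\lesssim\ell^{K/2}\omega$. Therefore

$$\|\Delta_1\Delta_2^\top\|\lessapprox\sqrt{\ell/n}\,\|\Delta_1\|+\gamma\omega\lessapprox\gamma.$$

Let $M=\frac12(Y_1Y_2^\top+Y_2Y_1^\top)$, and let $\Pi$ project onto the row space of $\Theta$, which has dimension $O(\ell)$. For every unit vector $a$,

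$$|a^\top(M-\Gamma)a|\le\|\Theta^\top a\|\big(\|\Delta_1\Pi\|+\|\Delta_2\Pi\|\big)+\|\Delta_1\Delta_2^\top\|\le\tfrac12a^\top\Gamma a+\zeta,$$

where $\zeta\lessapprox\gamma$ by (9). Hence $\zeta=o(\lambda^2)$.

It follows that $M$ has $R_k$ eigenvalues at least $\lambda^2/4-\zeta$, and that the others are at most $\zeta$. A unit vector $a$ orthogonal to the selected eigenspace has $a^\top\Gamma a\le4\zeta$. The selected space is therefore within $\sqrt{8\zeta}/\lambda=o(1)$ of $P_\ell\mathcal U_k$, and within $5\eta$ of $\mathcal U_k$.

### B.3. Search initialization

**A small family of subspaces.** We construct a family $\mathcal W$ of subspaces of $H$, each of dimension $O(\mu^2)$, with $\log|\mathcal W|\lesssim\mu^4\log n$. For every $f\in\mathcal F(\lambda)$ and every $k$, some $W\in\mathcal W$ will lie within $\eta$ of all unit vectors of $\mathcal U_k$.

Let $m_j=2^j\lceil\mu^2\rceil$ and $D_j=(P_{m_j}-P_{m_{j-1}})U_k$. Then $U_k=P_{m_0}U_k+\sum_{j\ge1}D_j$. Since $U_k=F_kV_k\Sigma_k^{-1}$, applying (4) in the variable $t$ gives the Hilbert–Schmidt bound

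$$\|D_j\|_{\rm HS}\lesssim m_j^{-\alpha}/\lambda\le2^{-j\alpha}\mu.$$

Keep the singular values of $D_j$ above $c2^{-j(\alpha-1/2)/2}$. For small $c$, the discarded parts have total operator norm at most $\eta/2$. The number kept is at most $r_j=\lfloor C\mu^22^{-j(\alpha+1/2)}\rfloor$. Since $\alpha>1/2$,

$$\sum_jr_j\lesssim\mu^2,\qquad\sum_jr_jm_j\lesssim\mu^4.$$

The kept left singular vectors at level $j$ lie in a fixed space of dimension $O(m_j)$. Round them to a fixed $1/n$-net of its unit ball. The total added error is $O(\mu^2/n)\le\eta/2$. Let $\mathcal W$ consist of all spans of the range of $P_{m_0}$ and $r_j$ net points from each level $j$. This family has the stated properties.

**The estimate.** For each $k$ and each product $W=\bigotimes_{l\ne k}W_l$ of members of $\mathcal W$, take $1/4$-nets of the unit spheres of $W$ and of the range of $P_\ell$ in $H$. Let $\mathcal T$ contain all the products $u(t)w(z)$ of net points. Since $\ell\lesssim\mu^4$ and $K\ge3$,

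$$\log|\mathcal T|\lesssim\mu^4\log n+\ell+\mu^{2K-2}\lesssim ns^2,\qquad s:=\delta\mu^{K-1}.$$

For $g\in\mathcal T$, average $y_ig(x_i)$ over a fold after clipping at $\pm1/s$. The average second moment is $O(1)$, so the bias is $O(s)$. By the scalar Bernstein inequality and a union bound, w.h.p. all these averages are within $Cs$ of $\int fg$.

Choose the first $\tilde f$ in a countable $\|\cdot\|_\pi$-dense subset of $\mathcal F(\lambda)$ that matches all the averages within $2Cs$. Return the column spaces $\tilde{\mathcal U}_k$ of its unfoldings $\tilde F_k$.

The norm of an operator is at most twice the maximum of its bilinear form on two $1/4$-nets. By (8), for large $C_*$ and every such $W$,

$$\|P_\ell(F_k-\tilde F_k)\Pi_W\|\le6Cs\le\eta\lambda.$$

Now choose each $W_l$ to approximate $\mathcal U_l$. Unit vectors of $\mathcal V_k$ are then within $K\eta$ of $W$. Hence each unit $u\in\mathcal U_k$ equals $F_kw$ for some $w\in W$ with $\|w\|_\pi\le2/\lambda$.

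The vector $\tilde u=\tilde F_kw\in\tilde{\mathcal U}_k$ satisfies $\|P_\ell(u-\tilde u)\|_\pi\le2\eta$. By the choice of $C_0$, this gives $\|\tilde u\|_\pi\le2$ and then $\|u-\tilde u\|_\pi\le5\eta$. Exchanging $f$ and $\tilde f$ gives the other direction.

### B.4. Row spaces

By Section B.1, each $\hat U_k$ spans a space within $40\eta$ of $\mathcal U_k$, and $\|\hat U_k\|_{\pi,\infty}\lesssim\mu$. Put $\hat U_{-k}=\bigotimes_{l\ne k}\hat U_l$. Its projector moves unit vectors of $\mathcal V_k$ by at most $40K\eta$.

The matrix in Step 2 has mean $\hat U_k^*F_k\hat U_{-k}$. This mean has full row rank and singular values at least $\lambda/2$, and its row space is the projection of $\mathcal V_k$. By (7) and (8), the noise has norm at most

$$C\big(\delta\mu^{K-1}+\delta^2\sqrt{\log n}\,\mu^K\big)\le\eta\lambda.$$

The empirical row space thus has dimension $R_k$ and lies within $40K\eta+2\eta\le41K\eta$ of $\mathcal V_k$. After flattening, the distance is at most $328K\eta<1/3$ and $\|\hat V_k\|_{\pi,\infty}\lesssim\nu$. ∎

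## C. Proof of Lemma 3

Condition on the folds of Steps 1 and 2, and assume the conclusions of Lemma 2.

**An exact identity.** Define

$$B_k=\hat U_k^*F_k\hat V_k=(\hat U_k^*U_k)\Sigma_k(V_k^*\hat V_k).$$

The two outer factors have singular values at least $\sqrt{8/9}$, so $\|B_k^{-1}\|\le2/\lambda$. Put

$$T_k=F_k\hat V_kB_k^{-1}=U_k(\hat U_k^*U_k)^{-1},\qquad S_k=P_mT_k,\qquad G=\int f\bigotimes_k\hat U_k.$$

The operator $T_k\hat U_k^*$ is the identity on $\mathcal U_k$. Hence

$$P_mf(x)=\Big\langle G,\bigotimes_kS_k(x_k)\Big\rangle.\tag{10}$$

We also need the function

$$w_k(z)=B_k^{-1}\int\hat U_k(t)^\top f(t,z)\,d\pi(t)=(V_k^*\hat V_k)^{-1}V_k(z)^\top.$$

Lemma 1 gives

$$\|S_k\|_\infty\lesssim\mu,\qquad\|w_k\|_{\pi,\infty}\lesssim\nu,\qquad\|S_k\|_\pi+\|w_k\|_\pi\lesssim\sqrt{R_k}.\tag{11}$$

**One factor.** Fix a mode $k$ and a point $x\in[0,1]$, and omit both from the notation. By (7) and (8), $\|\hat B-B\|\lesssim\delta\mu=o(\lambda)$. Thus $\|\hat B^{-1}B\|\le2$.

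For a row vector $a$ with $\|a\|\lesssim\mu$, let

$$\xi(a)=Z\big[(P_m(x,t)-a\hat U(t)^\top)\hat V(z)\big]$$

on the first fold of this mode, and define $\xi'(a)$ likewise on the second. For a unit vector $v$, the integrand of $\xi(a)v$ has $L_2$ norm $O(\sqrt m+\mu)$ and supremum $O((m+\mu^2)\nu)$. If $a$ and $v$ are independent of the fold, (7) and (8) give

$$|\xi(a)v|\lesssim\rho\big(1+\rho\nu\sqrt{\log n}\big)\lesssim\rho.\tag{12}$$

Since $\mathbb E\hat A=SB$, we have $S^0-S=\xi(S)\hat B^{-1}$. Applying (12) to the $R_k\lesssim\mu^2$ coordinate vectors gives $\|S^0-S\|\lesssim\rho\mu/\lambda$. In particular, $\|S^0\|\lesssim\mu$.

Next, $\hat A'-S^0\hat B'=(S-S^0)B+\xi'(S^0)$. The error $E=\hat S-S$ is therefore

$$E=\big[(S^0-S)(\hat B-B)+\xi'(S^0)\big]\hat B^{-1}.$$

The first term in brackets has norm $O(\rho\delta\mu^2/\lambda)=O(\rho)$, by (8) and $K\ge3$. For the second term, apply (12) conditionally on the first fold. For any fixed $v$, we obtain w.h.p. $|Ev|\lesssim\rho\|B^{-1}v\|$.

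Applying this to each mode-$k$ fiber gives, for any tensor $D$ independent of the two folds of mode $k$,

$$\|D\times_kE_k\|_F\lesssim\rho\,\|D\times_kB_k^{-1}\|_F.\tag{13}$$

No rank factor appears in (13), which is the purpose of the correction in Step 3. Taking coordinate vectors for $v$ also gives $\|E_k\|\lesssim\sqrt{R_k}\,\rho/\lambda\lesssim\sqrt{R_k}$.

**All factors.** Fix $x\in[0,1]^K$. For $J\subset\{1,\dots,K\}$, let $G_J(x)$ be $G$ contracted with $S_l(x_l)$ for all $l\notin J$. By (10), the unclipped estimate minus $P_mf(x)$ equals

$$\sum_{J\ne\emptyset}\Big\langle G_J(x),\bigotimes_{k\in J}E_k(x_k)\Big\rangle+Z\Big[\prod_k\hat S_k(x_k)\hat U_k(t_k)^\top\Big].\tag{14}$$

The $E_k$ are independent, so (13) can be applied to the modes of $J$ one after another. For any $k\in J$, the $J$-th term is at most a constant times

$$\rho(\rho/\lambda)^{|J|-1}\|G_J(x)\times_kB_k^{-1}\|_F\le\rho\,\|G_J(x)\times_kB_k^{-1}\|_F.$$

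The last tensor is obtained from $w_k$ by applying $\hat U_l^*$ in the variables $l\in J\setminus\{k\}$, and $P_m(x_l,\cdot)$ in the variables $l\notin J$. The operators $\hat U_l^*$ are $L_2$ contractions. The kernels $P_m(x_l,\cdot)$ have bounded $L_1$ norm and define $L_2$ contractions. By (11), the Frobenius norm of this tensor is $O(\nu)$ for every $x$, and its mean square over the grid is $O(R_k)$.

The integrand in the last term of (14) has $L_2$ norm $\prod_k\|\hat S_k(x_k)\|$. Its supremum is at most $C\mu^K$ times that norm. By (7) and (8), this term is at most a constant times

$$\delta\prod_k\big(\|S_k(x_k)\|+\sqrt{R_k}\big).$$

This is $O(\delta\mu^K)$ for every $x$, and its mean square over the grid is $O(\delta^2\prod_kR_k)$.

**Conclusion.** Expression (14) is a polynomial of bounded degree on each of $O(m^K)$ boxes. Its supremum is at most a constant times its maximum over $O(m^K)$ fixed points. A union bound and (4) prove the first claim.

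For the second claim, square the pointwise bounds and integrate over $x$. Clipping does not increase the error, and it makes the exceptional events contribute only $O(n^{-A})$. ∎

## D. Proofs of Theorem 4 and Theorem 5(i)

For Theorem 4, Lemma 1 and (8) give $\delta^2R\lesssim\lambda^2$. Hence $m\gtrsim\mu^2$ and $\rho^2\lesssim\delta^2m$. Substituting into Lemma 3 proves the theorem.

For Theorem 5(i), first let $\lambda\ge C_*\lambda_*$. We have $\rho\nu\le\delta\nu\sqrt m+\delta\mu^K$. With $m$ as in Section 3.4, Lemma 3 gives w.h.p.

$$\|\hat f_\lambda-f\|_\infty\lesssim I^{-\alpha}+(\delta\nu)^{\frac{2\alpha}{2\alpha+1}}+\delta\mu^K\asymp I^{-\alpha}+\psi(\lambda).$$

Here we used that both stochastic terms are at most $\psi(0)$ when $\lambda\ge\lambda_*$.

For $\hat f_0$, (7) bounds the stochastic error at a point by $C\delta m^{K/2}$. The same union bound and (4) give $\|\hat f_0-f\|_\infty\lesssim I^{-\alpha}+\psi(0)$ w.h.p.

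Now let $f\in\mathcal F(\lambda)$ for an arbitrary $\lambda$, and let $\underline\lambda$ be the largest candidate value not exceeding $\lambda$. The classes are nested. So w.h.p., for every $x$, all intervals with index at most $\underline\lambda$ contain $f(x)$. The selected midpoint then lies in the interval with index $\underline\lambda$.

Finally, $\psi(\underline\lambda)\lesssim\psi(\lambda)$. Indeed, halving $\lambda$ changes $\psi$ by a bounded factor, and $\psi(\lambda)\asymp\psi(0)$ for $\lambda\le2C_*\lambda_*$. Clipping converts the resulting bound into a bound in expectation. The running time was discussed in Section 3.4. ∎

## E. Proofs of Theorem 5(ii) and (iii)

In both designs, the Kullback–Leibler divergence between $f$ and $g$ is $n\|f-g\|_\pi^2/(2\sigma^2)$. We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5).

- If $f_0,\dots,f_N$, with $N\ge2$, are $s$-separated and their divergences from $f_0$ are at most $(\log N)/10$, the minimax risk is $\gtrsim s$.
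- The same conclusion holds for two $s$-separated functions with bounded divergence.

The classes are nested and $\psi$ is constant on $[0,\lambda_*]$, so we may assume $\lambda\ge\lambda_*$. Below we choose a small constant $c$, then a large constant $D\ge1$, and then a small $\lambda_0\le1/2$.

Let $\theta$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $\theta_{b,j}(t)=\theta(t/b-j+1)$ for $1\le j\le1/b$. If $b\ge4/I$, then $\|\theta_{b,j}\|_\pi^2\asymp b$. A sum of distinct products $\prod_k\theta_{b,j_k}(x_k)$, with coefficients bounded by $b^\alpha$, has Hölder norm $O(1)$.

**The grid term.** The functions $1/2$ and $1/2+cI^{-\alpha}\theta(Ix_1-1/2)$ lie in $\mathcal F(\lambda)$ and agree on the grid. The risk is therefore $\gtrsim I^{-\alpha}$.

**The factor term.** Let $h=D\lambda^{2/(2\alpha+K-1)}\le1$ and $b=(\delta^2h^{1-K})^{1/(2\alpha+1)}$. Then

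$$b\le\delta^{2/(2\alpha+K)}\le h,\qquad b^\alpha\asymp(\delta\nu)^{2\alpha/(2\alpha+1)}.$$

If $b<4/I$, the grid term already gives a lower bound of this order. Otherwise, set $\theta_{b,0}=0$ and

$$f_j(x)=c\big(h^\alpha+b^\alpha\theta_{b,j}(x_1)\big)\prod_{k\ge2}\theta_{h,1}(x_k),\qquad0\le j\le N=\lfloor1/b\rfloor.$$

These functions have rank one and Hölder norm at most one. Their only nonzero singular value is $\|f_j\|_\pi\gtrsim ch^{\alpha+(K-1)/2}$, which is at least $\lambda$ for large $D$.

They are $cb^\alpha$-separated. Their divergences from $f_0$ are $O(c^2nb^{2\alpha+1}h^{K-1})=O(c^2\log n)$, while $\log N\gtrsim\log n$. The risk is therefore $\gtrsim(\delta\nu)^{2\alpha/(2\alpha+1)}$.

**The core term.** Now let $b=D/\mu^2$ and $a=\delta b^{-K/2}\asymp\delta\mu^K$. Since $\lambda\ge\lambda_*$, we have $a\le b^\alpha$. We may thus again assume $b\ge4/I$.

Let $N$ be the largest power of two with $(K+1)N\le1/b$. Let $(\omega_{ij})$ be an $N\times N$ Hadamard matrix. Write $\theta_j=\theta_{b,j}$ and $\chi_k=\sum_{j=1}^N\theta_{kN+j}$. With $x_{K+1}=x_1$, define

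$$g_k(x)=\sum_{i,j=1}^N\omega_{ij}\,\theta_i(x_k)\,\theta_{kN+j}(x_{k+1})\prod_{l\ne k,k+1}\chi_k(x_l),\qquad f_0=cb^\alpha\sum_{k=1}^Kg_k.$$

In every coordinate, different $g_k$ have disjoint supports. The nonzero singular values of an unfolding of $\sum_kg_k$ are therefore those of the individual $g_k$.

In modes $k$ and $k+1$, the function $g_k$ has $N$ nonzero singular values, each $\gtrsim b\sqrt N\asymp\sqrt b$. In every other mode it has only one, namely $\|g_k\|_\pi\gtrsim\sqrt b$. So all nonzero singular values of $f_0$ are $\gtrsim cb^{\alpha+1/2}$, which is at least $2\lambda$ for large $D$. Moreover, every column space of $f_0$ contains $\theta_1,\dots,\theta_N$.

Set

$$f_j=f_0+ca\prod_k\theta_j(x_k),\qquad1\le j\le N.$$

This perturbation lies in the tensor product of the column spaces of $f_0$, so it increases no rank. Its norm is $O(c\delta)\le\lambda$, and the Hölder norm of $f_j$ is $O(c)$. By Weyl's inequality, $f_j\in\mathcal F(\lambda)$. The functions are $ca$-separated, and their divergences from $f_0$ are $O(c^2\log n)$.

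If $\mu^K\ge\delta^{-1/(2\alpha+1)}$, then $\log N\gtrsim\log n$ for large $n$, with a constant independent of $D$. The risk is then $\gtrsim\delta\mu^K$. Otherwise $\delta\mu^K\le(\delta\nu)^{2\alpha/(2\alpha+1)}$, and the factor term suffices. This proves (ii).

**Rank two.** The grid and factor constructions have rank one. For the core term, keep $b=D/\mu^2$ and use the two functions

$$f_0=cb^\alpha\sum_k\theta_1(x_k)\prod_{l\ne k}\chi_1(x_l),\qquad f_1=f_0+cn^{-1/2}b^{-K/2}\prod_k\theta_1(x_k).$$

Each unfolding of $f_0$ is a sum of two rank-one operators with disjoint supports on both sides. Its column space is spanned by $\theta_1$ and $\chi_1$, and both singular values are $\gtrsim cb^{\alpha+1/2}$. As before, $f_0$ and $f_1$ lie in $\mathcal F(\lambda)$ and have all ranks at most two.

Their divergence is $O(1)$, and their distance has order $\delta\mu^K/\sqrt{\log n}$. This proves (iii). ∎
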